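\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\U}{\mathcal U}
\newcommand{\B}{\mathcal B}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}

\title{Long-time behaviour of the projected adaptive biasing force method:\\
Instability by Helmholtz projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projected adaptive biasing force (PABF) method replaces the estimated mean force by
the closest gradient. We ask whether it matters in which metric ``closest'' is understood.
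We consider the mean-field overdamped dynamics on a torus, with a reaction coordinate which
is a smooth submersion onto $\T^m$, $m\ge2$, with connected level sets. We prove that PABF
converges for every smooth potential if and only if the Gram matrix of the reaction
coordinate is a constant multiple of the matrix defining the projection. In every other
case, there is a potential for which the equilibrium is linearly unstable and generic
solutions do not converge. This occurs even for linear orthogonal reaction coordinates, for
which the unprojected method always converges. We find the exact instability threshold for a
family of valley-shaped potentials. For one of them, at low temperature, changing the unit
of one coordinate by a factor four destroys convergence.
\end{abstract}

\noindent\emph{Keywords:} Adaptive biasing force; Helmholtz projection; Free energy;
Nonlinear Fokker--Planck equation; Instability.

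\section{Introduction}

\subsection{\emph{The model}}
Let $V$ be a smooth potential on $\T^n$, where $\T=\R/\Z$. The Boltzmann--Gibbs measure
$\mu(dx)\propto e^{-V(x)}dx$ is the invariant law of the overdamped Langevin dynamics
\begin{equation}\label{over}
dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t .
\end{equation}
The inverse temperature has been absorbed into $V$ and the unit of time. When $\mu$ has
several modes, \eqref{over} moves between them rarely, and averages along its trajectories
converge slowly.

\subsection{\emph{Reaction coordinate and free energy}}
The slow variables are described by a reaction coordinate $\xi=(\xi_1,\dots,\xi_m)$.
Throughout the paper we assume:
\begin{description}
\item[{[H]}] $n>m\ge2$, and $\xi:\T^n\to\T^m$ is a smooth submersion whose level sets
$\Sigma_z=\xi^{-1}(z)$ are connected.
\end{description}
We write $\nabla\xi$ for the $n\times m$ matrix with columns $\nabla\xi_i$, and
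$G=\nabla\xi^T\nabla\xi$ for the \emph{Gram matrix}. The marginal $\psi^\xi$ of a function
$\psi$ on $\T^n$ is defined by $\int_{\T^m}k\,\psi^\xi=\int_{\T^n}(k\circ\xi)\,\psi$ for all
test functions $k$. The \emph{free energy} and the biased equilibrium are
\[
A=-\ln\,(e^{-V})^\xi,\qquad \psi_\infty=e^{-V+A\circ\xi}.
\]
Since $\psi_\infty^\xi=1$, subtracting $A\circ\xi$ from $V$ removes the barriers along $\xi$.
The \emph{mean force} $\nabla A(z)$ is the expectation under $\mu$, given $\xi=z$, of
\[
f=G^{-1}\nabla\xi^T\nabla V-\Div(\nabla\xi\,G^{-1}),
\]
where the divergence is taken column by column.

\subsection{\emph{Adaptive biasing force method (ABF)}}
The ABF method \cite{DP,HC} estimates $\nabla A$ during the simulation. Its mean-field
version is
\begin{equation}\label{sde}
dX_t=-\big(\nabla V-\nabla\xi\,B_t\circ\xi\big)(X_t)\,dt+\sqrt2\,dW_t,\qquad
F_t(z)=\mathbb E[f(X_t)\,|\,\xi(X_t)=z],
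\end{equation}
with the bias $B_t=F_t$. Its long-time analysis by entropy methods is due to Leli\`evre,
Rousset and Stoltz \cite{LRS}. A partially biased version is studied in \cite{BCCHL}.

\subsection{\emph{Projected adaptive biasing force method (PABF)}}
Alrachid and Leli\`evre \cite{AL} proposed to reduce the variance of the bias by taking
$B_t=\nabla A_t$, where
\begin{equation}\label{min}
A_t=\operatorname*{argmin}_{a\in H^1(\T^m)/\R}\ \int_{\T^m}
(\nabla a-F_t)\cdot M\,(\nabla a-F_t)\,\varphi_t .
\end{equation}
In their work $M$ is the identity matrix. The weight $\varphi_t$ is either $1$
(\emph{unweighted PABF}) or the density of $\xi(X_t)$ (\emph{weighted PABF}). They proved
that the weighted dynamics converges exponentially fast when $\xi(x)=(x_1,x_2)$, and stated
in a remark that this extends to reaction coordinates with pairwise orthogonal gradients.
Leli\`evre, Maurin and Monmarch\'e \cite{LMM} treated the unweighted dynamics for
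$\xi(x)=(x_1,\dots,x_m)$. For the same reaction coordinate, versions based on time averages
are analysed in \cite{BBM,ELM}. An implementation for molecular systems is described in
\cite{Henin}.

The choice $M=I$ is a convention. The components of $\xi$ may be quantities of different
kinds, and replacing $\xi_2$ by $r\xi_2$, which has period $r$, amounts to replacing $M=I$
by $M=\operatorname{diag}(1,r^{-2})$. Such a change of unit has no effect on ABF. One may
expect it to be harmless for PABF too, since every choice of $M$ leaves gradients unchanged
and gives the same unique stationary state. We therefore let $M$ be any smooth field of
symmetric positive definite matrices on $\T^m$, and ask:
\begin{center}
\emph{For which $\xi$ and $M$ does PABF converge for every potential?}
\end{center}

Our main result, Theorem~\ref{main}, is that under [H] this holds exactly when
\begin{equation}\label{match}
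G=c\,M\circ\xi\qquad\text{for a constant }c>0 .
\end{equation}
The sufficiency of \eqref{match} is an adaptation of \cite{LRS,AL,LMM}. The new part is its
necessity: any mismatch, however small, is made unstable by some potential. In particular,
orthogonality of the gradients does not suffice. ABF, in contrast, converges for every
potential as soon as $G$ is constant on each level set. For these reaction coordinates the
failure is caused by the projection alone, and it is cured by using the Gram matrix in
\eqref{min}. All our results concern the mean-field dynamics \eqref{sde}, and not estimators
which accumulate the past of the trajectories.

Section~\ref{results} contains the precise statements. In Section~\ref{example} we give
explicit potentials for which the threshold of instability can be computed. The proofs are
gathered in Section~\ref{proofs}.

\section{Longtime behaviour of the projected ABF method}\label{results}

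\subsection{Helmholtz projection}\label{helm}
Let $L^2_0$ be the space of functions of $L^2(\T^m)$ with zero mean. Let $C$ be a smooth
field of symmetric positive definite matrices on $\T^m$. For a square integrable vector field
$\omega$, we denote by $\U_C\omega\in H^1\cap L^2_0$ the solution of
\[
\Div\big(C(\nabla\U_C\omega-\omega)\big)=0 .
\]
Thus \eqref{min} reads $A_t=\U_{\varphi_tM}F_t$. We set $\Delta_M=\Div(M\nabla\,\cdot\,)$.
For $v\in L^2(\T^m)$, we denote by $u_v\in H^2\cap L^2_0$ the solution of
$-\Delta_Mu_v=v-\int v$.

A \emph{section} is a smooth map $\sigma:\T^m\to\T^n$ such that $\xi\circ\sigma$ is the
identity. Given a section, we measure the failure of \eqref{match} by the matrix
\begin{equation}\label{R}
R(z)=G(\sigma(z))^{-1}M(z),
\end{equation}
and we define an operator on $L^2_0$ by
\begin{equation}\label{TC}
T_Cv=\U_C(R\nabla u_v).
\end{equation}
It maps $H^k$ into $H^{k+2}$, so it is compact. Under \eqref{match},
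$T_C=c^{-1}(-\Delta_M)^{-1}$ is positive for every $C$.

\subsection{The Fokker--Planck equation and its linearization}
The density $\psi_t$ of $X_t$ is governed by
\begin{equation}\label{FP}
\partial_t\psi=\Div\big(\nabla\psi+\psi\nabla V-\psi\,\nabla\xi\,B_t\circ\xi\big),
\qquad F_t=\frac{(f\psi_t)^\xi}{\psi_t^\xi}.
\end{equation}
Here $B_t=F_t$ for ABF, and $B_t=\nabla\U_{\varphi_tM}F_t$ with $\varphi_t=1$ or
$\varphi_t=\psi_t^\xi$ for PABF. Fix an integer $s>n/2+1$ and let
\[
\mathcal O=\Big\{\psi\in H^s(\T^n):\ \psi>0,\ \int\psi=1\Big\}.
\]
This is an open subset of a closed affine subspace of $H^s$, hence a Baire space. Since $H^s$
is an algebra, \eqref{FP} has the form $\partial_t\psi=\Delta\psi+\Div\mathcal N(\psi)$ with
a smooth map $\mathcal N:\mathcal O\to (H^s)^n$. By the theory of semilinear parabolic
equations \cite[Chapter~3]{Henry}, each $\psi_0\in\mathcal O$ gives a unique maximal solution
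in $\mathcal O$, and the map $\psi_0\mapsto\psi_t$ is $C^1$ on its open domain.

We use a weak notion of convergence, which makes the negative results stronger.

\begin{definition}\label{defconv}
The dynamics \emph{converges from $\psi_0$} if the solution is global and
$B_t\to\nabla A$ in $L^2(\T^m)$. For weighted PABF, we also require that $\psi_t^\xi\to1$
uniformly.
\end{definition}

If $Y_i$ is the $i$-th column of $\nabla\xi\,G^{-1}$, then
$Y_i\cdot\nabla(k\circ\xi)=(\partial_ik)\circ\xi$ for every $k$. An integration by parts gives
$\partial_i\psi^\xi=(\Div(\psi Y_i))^\xi$, and hence
\begin{equation}\label{key}
\psi^\xi(F-\nabla A)+\nabla\psi^\xi
=\big(\psi_\infty G^{-1}\nabla\xi^T\nabla(\psi/\psi_\infty)\big)^\xi .
\end{equation}
In particular $\psi_\infty$ is stationary. Write $\psi=\psi_\infty(1+\varepsilon h)$ with
$\int h\psi_\infty=0$, and let $\mathcal L=\Delta+\nabla\ln\psi_\infty\cdot\nabla$. By
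\eqref{key}, the linearization of PABF at $\psi_\infty$ is
\begin{equation}\label{lin}
\partial_th=\mathcal L(h-a\circ\xi),\qquad
a=\U_M\Big(\big(\psi_\infty G^{-1}\nabla\xi^T\nabla h\big)^\xi-\nabla(h\psi_\infty)^\xi\Big).
\end{equation}
It is the same for both weights, because $\psi^\xi=1$ and $F=B$ at equilibrium. We say that
$\psi_\infty$ is \emph{linearly unstable} if \eqref{lin} has an eigenvalue with positive real
part.

\subsection{Precise statements of the results}

\subsubsection{\emph{Convergence}}

\begin{proposition}\label{conv}
Assume [H] and $G=\bar G\circ\xi$ for a matrix field $\bar G$ on $\T^m$. Consider ABF, or PABF
with either weight and with $M$ a constant multiple of $\bar G$. For every smooth $V$ and every
$\psi_0\in\mathcal O$, the solution is global, and $\psi_t\to\psi_\infty$ and
$B_t\to\nabla A$ exponentially fast in every $C^k$ norm.
\end{proposition}

\subsubsection{\emph{Instability}}
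The converse has three steps. The first shows that a potential made of many small traps can
produce any prescribed effective conductivity $C$ on $\T^m$.

\begin{proposition}\label{traps}
Assume [H]. If $T_C$ has a negative eigenvalue for some section $\sigma$ and some $C$, then
there is a smooth potential $V$ for which $\psi_\infty$ is linearly unstable.
\end{proposition}

The second constructs such a conductivity. It is wound like a coil, and so amplifies the
circulation of $R\nabla u$ by a factor of arbitrary size and sign.

\begin{proposition}\label{coil}
Let $m\ge2$, and let $R$ be a smooth matrix field on $\T^m$ which is not a constant multiple of
the identity. Then there is a $C$ for which the operator \eqref{TC} has a negative eigenvalue.
\end{proposition}

The third passes to the nonlinear equation.

\begin{proposition}\label{nonlin}
Assume [H] and that $\psi_\infty$ is linearly unstable. For either weight, the set of initial
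conditions from which PABF converges is meagre in $\mathcal O$.
\end{proposition}

\subsubsection{\emph{The main theorem}}

\begin{theorem}\label{main}
Assume [H], and let $M$ be a smooth field of symmetric positive definite matrices on $\T^m$.
The following holds for both weighted and unweighted PABF.
\begin{enumerate}
\item If $G=c\,M\circ\xi$ for a constant $c>0$, then for every smooth $V$ the dynamics
converges, exponentially fast, from every $\psi_0\in\mathcal O$.
\item Otherwise, there is a smooth $V$ for which $\psi_\infty$ is linearly unstable, and the
dynamics converges only from a meagre subset of $\mathcal O$.
\end{enumerate}
\end{theorem}

\begin{remark}[The orthogonality condition]
For the usual projection $M=I$, the criterion is
$\nabla\xi_i\cdot\nabla\xi_j=c\,\delta_{ij}$ with $c$ constant. Consider
\[
\xi(x)=(x_1,\ x_2+\varepsilon\sin2\pi x_2),\qquad 0<\varepsilon<1/(2\pi).
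\]
The gradients are orthogonal, the level sets are those of $(x_1,x_2)$, and $G$ is a function
of $\xi$. So ABF converges for every potential, while PABF does not, however small
$\varepsilon$ is. The extension to orthogonal reaction coordinates stated in the last remark
of \cite[Section~2]{AL} is therefore false for \eqref{sde}--\eqref{min}. The main theorem of
\cite{AL} is not affected. Neither is the similar Remark~5 of \cite{LRS}, which concerns an
unprojected dynamics with a modified diffusion coefficient.
\end{remark}

\begin{remark}[Choice of the metric]
If $G=\bar G\circ\xi$, then $M=\bar G$ is, up to a constant factor, the only choice which works
for all potentials. Even multiplying it by a fixed non-constant scalar function is not allowed.
If $G$ varies along a level set, no $M$ works for all potentials.
\end{remark}

\begin{remark}[Solutions which do not converge]
A stationary state of PABF is proportional to $e^{-V+a\circ\xi}$, where $\nabla a$ is its bias.
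Then $F=\nabla A$, so this state is $\psi_\infty$. For unweighted PABF, all solutions are
global and have relatively compact orbits (Lemma~\ref{bounds}). In case 2, a generic solution
is thus bounded and has no limit. For weighted PABF we do not prove global existence in case 2,
and a solution which ceases to exist counts as non-convergent.
\end{remark}

\section{An explicit example}\label{example}

The potentials built in Proposition~\ref{traps} oscillate on a small scale. When the mismatch
is a change of units, very simple potentials are enough.

\subsection{Presentation of the model}
Let $n=m+1$ and $\xi(x)=z=(x_1,\dots,x_m)$, so that $G=I$. Let $M$ be constant. We consider
\begin{equation}\label{valley}
V(x)=\beta\,V_0(x_n-\ell\cdot z),\qquad \ell\in\Z^m,\quad\beta>0,
\end{equation}
where $V_0$ is a smooth even function on $\T$ whose only global minimum is at $0$. This is a
straight valley of slope $\ell$, at inverse temperature $\beta$. Its free energy is constant.

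\subsection{Comparison of the methods}
By Proposition~\ref{conv}, ABF converges for all $\ell$ and $\beta$. For PABF there is a
threshold, which does not depend on $V_0$.

\begin{theorem}\label{thval}
Consider PABF for the model \eqref{valley}.
\begin{enumerate}
\item If $\sqrt{(\ell\cdot M\ell)(\ell\cdot M^{-1}\ell)}\le|\ell|^2+2$, then for every
$\beta>0$ the linearization \eqref{lin} has no eigenvalue with positive real part.
\item If $\sqrt{(\ell\cdot M\ell)(\ell\cdot M^{-1}\ell)}>|\ell|^2+2$, then for all large
$\beta$ it has a positive eigenvalue. For these $\beta$ and for either weight, PABF converges
only from a meagre subset of $\mathcal O$.
\end{enumerate}
\end{theorem}

The square root is larger than $|\ell|^2$ unless $\ell$ is zero or an eigenvector of $M$. Hence
every non-scalar $M$ falls into case 2 for some $\ell$. For instance, take
\[
V(x)=-\beta\cos2\pi(x_3-x_1-x_2),
\]
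and apply the usual projection to the reaction coordinate $(x_1,rx_2)$, so that
$M=\operatorname{diag}(1,r^{-2})$. The condition of case 2 is $r+1/r>4$, which holds for
$r>2+\sqrt3\approx3.73$.

The following heuristic explains the threshold. At low temperature, displace the particles from
the bottom of the valley by a small wave $\eta(z)=\hat\eta\,e^{ik\cdot z}$. The projection acts
on this mode by the matrix $P_k=k(Mk)^T/(k\cdot Mk)$, and formally
\[
\partial_t\hat\eta=-\beta V_0''(0)\big(1+|\ell|^2-\ell\cdot P_k\ell\big)\hat\eta .
\]
For an orthogonal projection, $\ell\cdot P_k\ell\le|\ell|^2$. For an oblique one, the bias may
exceed the restoring force.

\section{Proofs}\label{proofs}

The letter $c$ denotes positive constants which may change from line to line. Functions on
$\T^m$ are identified with their compositions with $\xi$.

\subsection{\emph{Proof of Proposition \ref{conv}}}

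\begin{lemma}\label{bounds}
Consider a maximal solution of ABF or PABF. In the weighted case, assume that $\psi_t^\xi$
remains in a compact subset of the set of positive continuous functions. Then the solution is
global. For $t\ge1$, it is bounded below by a positive constant and bounded in every $C^k$.
\end{lemma}

\begin{proof}
We have $|F_t|\le\|f\|_\infty$. By the $W^{1,q}$ estimates for divergence-form equations with
continuous coefficients, $B_t$ is bounded in $L^q$ for every $q<\infty$, uniformly in $t$. So
$\psi$ is a solution of mass one of a linear Fokker--Planck equation whose drift is bounded in
$L^\infty_tL^q_x$ with $q>n$. The two-sided Gaussian bounds and the H\"older estimates for such
equations \cite{Aronson} bound $\psi_t$ from below and in a H\"older space, uniformly for $t$
away from $0$.

If $\psi_t$ is bounded in $C^\tau$, with $\tau$ not an integer, then so is $F_t$, and so is
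$B_t$ by the Schauder estimates. Duhamel's formula then bounds $\psi_t$ in $C^{\tau'}$ for all
$\tau'<\tau+1$, after an arbitrarily short delay. Iterating, we obtain all the $C^k$ bounds.
The orbit stays in a compact subset of $\mathcal O$, so the solution is global.
\end{proof}

We now follow the entropy method of \cite{LRS,AL,LMM}. We may take $M=\bar G$. Set
\[
p=\psi_t^\xi,\qquad r=F_t-B_t,\qquad \phi=F_t-\nabla A,\qquad
(\omega,\omega')_p=\int_{\T^m}\omega\cdot\bar G\omega'\,p .
\]
By \eqref{FP} and \eqref{key},
\[
\partial_tp=\Div\big(\bar G(\nabla p+p\,r)\big).
\]
For ABF and weighted PABF we have $\Div(p\bar Gr)=0$, so $p$ solves a linear heat equation. For
unweighted PABF we have $\Div(\bar Gr)=0$. In all three cases Lemma~\ref{bounds} applies and
$(r,\nabla\ln p)_p=0$.

The macroscopic entropy $E_{\rm M}=\int p\ln p$ therefore satisfies
$E_{\rm M}'=-(\nabla\ln p,\nabla\ln p)_p$. By the logarithmic Sobolev inequality on $\T^m$, it
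decays exponentially. By the Csisz\'ar--Kullback inequality and interpolation with
Lemma~\ref{bounds}, $p\to1$ exponentially fast in every $C^k$.

Let $h=\ln(\psi/\psi_\infty)$, $E=\int h\psi$ and $E_{\rm m}=E-E_{\rm M}$. Then $E_{\rm m}$ is
the average under $p$ of the relative entropies of the conditional laws on $\Sigma_z$. Identity
\eqref{key} reads $(\psi\,G^{-1}\nabla\xi^T\nabla h)^\xi=p\,(\phi+\nabla\ln p)$, so that
\[
E'=-\int|\nabla h|^2\psi+(\phi-r,\ \phi+\nabla\ln p)_p .
\]
Split $\nabla h$ into its component $\nabla_\Sigma h$ tangent to $\Sigma_z$ and its normal
component. Jensen's inequality on each level set gives
\[
\int|\nabla h|^2\psi\ge\int|\nabla_\Sigma h|^2\psi+(\phi+\nabla\ln p,\ \phi+\nabla\ln p)_p .
\]
The level sets form a compact smooth family of compact connected manifolds. The conditional
laws of $\psi_\infty$ thus satisfy a logarithmic Sobolev inequality with a uniform constant
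$\rho>0$, and $\int|\nabla_\Sigma h|^2\psi\ge2\rho E_{\rm m}$. Altogether,
\[
E_{\rm m}'\le-2\rho E_{\rm m}-(\nabla\ln p,\phi)_p-(r,\phi)_p .
\]

The product $(r,\phi)_p$ vanishes for ABF, and it equals $(r,r)_p\ge0$ for weighted PABF. For
unweighted PABF, $(r,\phi)_1=(r,r)_1\le(\phi,\phi)_1$, so that
$(r,\phi)_p\ge-\|p-1\|_\infty(\phi,\phi)_1$. Finally, $f$ is bounded, so the
Csisz\'ar--Kullback inequality on each level set gives $(\phi,\phi)_p\le cE_{\rm m}$. Hence, for
some $\epsilon>0$ and all $t\ge1$,
\[
E_{\rm m}'\le-2\rho E_{\rm m}+c\,e^{-\epsilon t}\big(\sqrt{E_{\rm m}}+E_{\rm m}\big).
\]
So $E_{\rm m}$ and $E$ decay exponentially. Interpolation gives the convergence of $\psi_t$ in
every $C^k$, and that of $B_t$ follows. \qed

\subsection{\emph{A criterion for linear instability}}\label{crit}

Let $\nu=\psi_\infty dx$. In this subsection and the next, functions are complex valued and the
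dot product is bilinear. For $\re\lambda>0$ and $a\in L^2_0$, let
$g=\lambda(\lambda-\mathcal L)^{-1}a$, that is,
\begin{equation}\label{g}
\int\nabla g\cdot\nabla\chi\,d\nu=\lambda\int(a-g)\chi\,d\nu
\qquad\text{for all }\chi\in H^1(\T^n).
\end{equation}
For $v\in L^2_0$, set $w_v=\nabla\xi\,G^{-1}(M\nabla u_v)\circ\xi$ and
\begin{equation}\label{B}
\B_\lambda(a,v)=\int(a-g)\,v\,d\nu+\int\nabla g\cdot w_v\,d\nu .
\end{equation}

\begin{lemma}\label{lemB}
The form $\B_\lambda$ is represented on $L^2_0$ by an operator of the type identity plus compact,
which is holomorphic in $\{\re\lambda>0\}$. This operator fails to be invertible exactly when
$\lambda$ is an eigenvalue of \eqref{lin}.
\end{lemma}

\begin{proof}
For every vector field $\omega$, we have $\int\omega\cdot M\nabla u_v=\int(\U_M\omega)\,v$.
Since $\psi_\infty^\xi=1$, the operator is, modulo constants,
\[
a\longmapsto a-(g\psi_\infty)^\xi+\U_M\big((\psi_\infty G^{-1}\nabla\xi^T\nabla g)^\xi\big).
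\]
The last two terms are two derivatives smoother than $a$. This gives compactness, and shows that
the kernel consists of smooth functions.

Put $h=a-g$. Then \eqref{g} is equivalent to $\lambda h=\mathcal L(h-a)$. Since
$G^{-1}\nabla\xi^T\nabla(a\circ\xi)=(\nabla a)\circ\xi$, the function $a$ lies in the kernel if
and only if the second equation of \eqref{lin} holds. Finally, $\lambda h=\mathcal L(h-a)$ implies
that $\int h\,d\nu=0$, and that $h=0$ if and only if $a=0$.
\end{proof}

\subsection{\emph{Proof of Proposition \ref{traps}}}

The construction is in the spirit of high-contrast homogenization, where a microstructure is
designed to produce a prescribed limit; see for instance \cite{CS}. No result of that theory is
needed here.

\subsubsection*{A partition of unity with prescribed covariance}
Multiplying $C$ by a constant does not change $T_C$. We may thus assume that $C-I/6$ is positive
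definite, with inverse $S(z)$. Let $\eta(t)=\exp(-1/(1-|t|^2))$ for $|t|<1$, and $\eta(t)=0$
otherwise. For a large $L$, let $\eta_z$ be the probability density on $\R^m$ proportional to
$\eta(t/L)e^{-t\cdot S(z)t/2}$. Let $\Lambda(t)=\prod_i(1-|t_i|)_+$, which has covariance $I/6$,
and set $\Phi(z,\cdot)=\Lambda*\eta_z$. This smooth function has three properties.
\begin{itemize}
\item[(a)] $\Phi(z,\cdot)$ is an even probability density. Its covariance $C_L(z)$ tends to
$C(z)$ uniformly as $L\to\infty$.
\item[(b)] $\sum_{\alpha\in\Z^m}\Phi(z,t-\alpha)=1$ and
$\sum_{\alpha\in\Z^m}(t-\alpha)\Phi(z,t-\alpha)=0$. Indeed, $\Lambda$ satisfies these identities
and $\eta_z$ is even.
\item[(c)] $\Phi(z,\cdot)$ lies between two constant multiples of $\Lambda*\eta(\cdot/L)$. The
latter has compact support, is positive on $[-2,2]^m$, and is log-concave as a convolution of
log-concave functions.
\end{itemize}
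As $L\to\infty$, $T_{C_L}\to T_C$ in operator norm. We fix $L$ so that $T_{C_L}$ has an eigenvalue
$-1/\lambda_0$ with $\re\lambda_0>0$. From now on we write $C$ for $C_L$.

\subsubsection*{The potential}
Let $1/\delta$ be a large integer, let $z_\alpha$ be the points of the grid $\delta\Z^m/\Z^m$, and
set
\[
\phi_\alpha(z)=\Phi\big(z,(z-z_\alpha)/\delta\big).
\]
Fix a finite atlas of $\T^n$ made of charts $(z,y)$, with $z=\xi(x)$ and $y\in\R^{n-m}$. Given
$x_\alpha\in\Sigma_{z_\alpha}$, choose a chart containing a ball of fixed radius around
$x_\alpha=(z_\alpha,y_\alpha)$. Define the \emph{trap}
\[
\nu_\alpha=\phi_\alpha(z)\,
\frac{\eta((y-y_\alpha)/\delta)}{\int\eta(y'/\delta)\,dy'}\,dz\,dy .
\]
It is supported in a ball $B(x_\alpha,c_1\delta)$. Its marginal is $\phi_\alpha$ and its mass is
$\delta^m(1+O(\delta))$.

We choose the points $x_\alpha$ one after the other, so that
$|x_\alpha-\sigma(z_\alpha)|\le c_2\delta$ and the balls $B(x_\alpha,2c_1\delta)$ are disjoint.
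This is possible for a large constant $c_2$. Indeed, only a bounded number of the balls
$B(x_{\alpha'},4c_1\delta)$ meet $\Sigma_{z_\alpha}$, and $\Sigma_{z_\alpha}$ contains points at
every distance up to $c_2\delta$ from $\sigma(z_\alpha)$.

Fix a measure $\nu_*$ with a smooth positive density and marginal $1$. Define $V$ by
\[
e^{-V}dx=\nu:=\sum_\alpha\nu_\alpha+\delta^6\nu_* .
\]
By (b), the marginal of $\nu$ is constant, so $\psi_\infty dx=\nu/(1+\delta^6)$. This factor does
not affect the invertibility of \eqref{B}. We write $\B^\delta_\lambda$ for \eqref{B} computed with
$\nu$.

Let $\langle\cdot\rangle_\alpha$ be the normalized average under $\nu_\alpha$, and $\|\cdot\|_\nu$
the norm of $L^2(\nu)$. By (a), $\langle z-z_\alpha\rangle_\alpha=O(\delta^2)$. A log-concave
probability measure whose support has diameter $d$ satisfies a Poincar\'e inequality with constant
at most $cd^2$ \cite{Bobkov}. By (c), it follows that
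\begin{equation}\label{poinc}
\int|k-\langle k\rangle_\alpha|^2\,d\nu_\alpha\le c\,\delta^2\int|\nabla k|^2\,d\nu_\alpha .
\end{equation}
Let $\kappa_\alpha$ be a cutoff function equal to $1$ on $B(x_\alpha,c_1\delta)$, supported in
$B(x_\alpha,2c_1\delta)$, with $|\nabla\kappa_\alpha|\le c/\delta$. Its gradient vanishes on all the
traps. Since $n>m$, we get for any numbers $b_\alpha$
\begin{equation}\label{cut}
\Big\|\nabla\sum_\alpha b_\alpha\kappa_\alpha\Big\|_\nu^2
\le c\,\delta^{6+n-2}\sum_\alpha|b_\alpha|^2\le c\,\delta^5\sum_\alpha\delta^m|b_\alpha|^2 .
\end{equation}

\subsubsection*{The limit $\delta\to0$}

\begin{lemma}\label{limit}
Let $\delta\to0$ along a sequence. Suppose that $\lambda_\delta\to\lambda$ with $\re\lambda>0$, that
$\theta_\delta\to\theta$ in $L^2_0$, and that $a_\delta$ is bounded in $L^2_0$ and satisfies
\[
\B^\delta_{\lambda_\delta}(a_\delta,v)=\delta^2\int_{\T^m}\theta_\delta\,v
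\qquad\text{for all }v\in L^2_0 .
\]
Then a subsequence of $a_\delta$ converges in $L^2$ to a function $a_0\in H^1$, and
\begin{equation}\label{limeq}
\int_{\T^m}\nabla a_0\cdot C\,\nabla(v+\lambda T_Cv)=\int_{\T^m}\theta\,v
\qquad\text{for all smooth }v\in L^2_0 .
\end{equation}
\end{lemma}

\begin{proof}
We omit the index $\delta$ on $a$ and $\lambda$.

\emph{Step 1: energy estimate.} Let $\mathcal E^2=\|a-g\|_\nu^2+\|\nabla g\|_\nu^2$. Taking
$\chi=\bar g$ in \eqref{g}, we find
\begin{equation}\label{coer}
\re\int(a-g)\,\bar a\,d\nu=\|a-g\|_\nu^2+\re(\lambda^{-1})\|\nabla g\|_\nu^2\ge c\,\mathcal E^2 .
\end{equation}
For $v\in L^2_0$, set $\omega_\alpha=R(z_\alpha)\langle\nabla u_v\rangle_\alpha$ and
$\chi_v=\sum_\alpha\kappa_\alpha\,\omega_\alpha\cdot(\xi-z_\alpha)$. On the trap $\alpha$ we have
\[
w_v-\nabla\chi_v=\nabla\xi\,\big(G^{-1}M\nabla u_v-\omega_\alpha\big),\qquad
G^{-1}M=R(z_\alpha)+O(\delta).
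\]
Apply \eqref{poinc} to $\nabla u_v$, and use $\|u_v\|_{H^2}\le c\|v\|_{L^2}$. This gives
\begin{equation}\label{chi}
\|\chi_v\|_\nu+\|w_v-\nabla\chi_v\|_\nu\le c\,\delta\,\|v\|_{L^2},
\end{equation}
the contribution of $\delta^6\nu_*$ being $O(\delta^3\|v\|_{L^2})$. By \eqref{g},
\begin{equation}\label{split}
\int\nabla g\cdot w_v\,d\nu=\lambda\int(a-g)\chi_v\,d\nu+\int\nabla g\cdot(w_v-\nabla\chi_v)\,d\nu ,
\end{equation}
which is at most $c\,\delta\,\mathcal E\|v\|_{L^2}$ in modulus. Taking $v=\bar a$ in the hypothesis
and using \eqref{coer}, we get $\mathcal E^2\le c\,\delta\,\mathcal E+c\,\delta^2$. So
$\mathcal E\le c\,\delta$.

\emph{Step 2: $\|\nabla g\|_\nu\le c\,\delta^2$.} Let
$\tilde g=\sum_\alpha\langle g\rangle_\alpha\kappa_\alpha$. Since $\|g\|_\nu$ is bounded, so is
$\sum\delta^m|\langle g\rangle_\alpha|^2$. Testing \eqref{g} with $\overline{g-\tilde g}$ gives
\begin{align*}
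\|\nabla g\|_\nu^2={}&\int\nabla g\cdot\nabla\overline{\tilde g}\,d\nu
+\lambda\sum_\alpha\int(a-g)\overline{(g-\tilde g)}\,d\nu_\alpha\\
&+\lambda\delta^6\int(a-g)\overline{(a-\tilde g)}\,d\nu_*-\lambda\delta^6\int|a-g|^2\,d\nu_* .
\end{align*}
By \eqref{cut}, \eqref{poinc} and Step 1, the first three terms are bounded by
$c\,\delta^{5/2}\|\nabla g\|_\nu$, $c\,\delta^2\|\nabla g\|_\nu$ and $c\,\delta^4$ respectively. The
last term has nonpositive real part. The claim follows.

\emph{Step 3: compactness.} By Step 1 and \eqref{poinc},
\begin{equation}\label{osc}
\sum_\alpha\int|a-\langle a\rangle_\alpha|^2\phi_\alpha\,dz
\le\sum_\alpha\int|a-\langle g\rangle_\alpha|^2\,d\nu_\alpha\le c\,\delta^2 .
\end{equation}
By (c), $\phi_\alpha$ is bounded below on $z_\alpha+[-2\delta,2\delta]^m$. Hence
$\|a(\cdot+t)-a\|_{L^2}\le c\,\delta$ for $|t|\le\delta$, and therefore
$\|a(\cdot+t)-a\|_{L^2}\le c\,(|t|+\delta)$ for all $t$. By the Kolmogorov--Riesz theorem, a
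subsequence converges in $L^2$. Its limit satisfies $\|a_0(\cdot+t)-a_0\|_{L^2}\le c|t|$, so
$a_0\in H^1$.

\emph{Step 4: the limit equation.} Let $v$ be smooth, and set
\[
Y=\nabla v+\lambda R\nabla u_v,\qquad
\tilde v=\sum_\alpha\langle v+\lambda\chi_v\rangle_\alpha\,\kappa_\alpha .
\]
By \eqref{g}, \eqref{cut} and Step 2, $\int(a-g)\tilde v\,d\nu=O(\delta^{9/2})$. Together with
\eqref{split}, \eqref{chi} and Step 2, this gives
\[
\B^\delta_\lambda(a,v)=\int(a-g)(v+\lambda\chi_v-\tilde v)\,d\nu+O(\delta^3).
\]
The measure $\delta^6\nu_*$ contributes $O(\delta^4)$ to the integral. On the trap $\alpha$, the
second factor has mean zero and equals $Y(z_\alpha)\cdot(z-z_\alpha)+O(\delta^2)$. By \eqref{poinc}
and Step 2, replacing $g$ by $\langle g\rangle_\alpha$ changes the total by $O(\delta^4)$. Because of
the zero mean, we may then replace this constant by $\langle a\rangle_\alpha$. By \eqref{osc}, the
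remainder $O(\delta^2)$ contributes $O(\delta^3)$. Hence
\[
\delta^{-2}\B^\delta_\lambda(a,v)=\int_{\T^m}a\,Z_\delta+O(\delta),\qquad
Z_\delta(z)=\delta^{-2}\sum_\alpha\phi_\alpha(z)\,Y(z_\alpha)\cdot\big(z-\langle z\rangle_\alpha\big).
\]
In this sum $Y(z_\alpha)=Y(z)+O(\delta)$ and $\langle z\rangle_\alpha=z_\alpha+O(\delta^2)$. The second
identity in (b) therefore shows that $Z_\delta$ is uniformly bounded. For smooth $k$, property (a)
gives
\[
\int kZ_\delta=\sum_\alpha\delta^m\,(\nabla k\cdot CY)(z_\alpha)+O(\delta).
\]
So $Z_\delta$ converges weakly in $L^2$ to $-\Div(CY)$, and $\int\nabla a_0\cdot CY=\int\theta v$. By
the definition of $T_C$, this is \eqref{limeq}.
\end{proof}

\subsubsection*{Conclusion}
Let $v_0\ne0$ satisfy $v_0+\lambda_0T_Cv_0=0$. This function is smooth. Choose a closed disc
$\mathbb D\subset\{\re\lambda>0\}$ centred at $\lambda_0$, such that $I+\lambda T_C$ is invertible for
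$\lambda\in\partial\mathbb D$. For these $\lambda$, it maps the smooth functions of $L^2_0$ onto
themselves.

Suppose that, along a sequence $\delta\to0$, \eqref{lin} has no eigenvalue in $\mathbb D$. By
Lemma~\ref{lemB}, the equation $\B^\delta_\lambda(a,v)=\delta^2\int\bar v_0v$, for all $v\in L^2_0$,
has a solution $a_\delta(\lambda)$ which is holomorphic near $\mathbb D$. The maximum $N_\delta$ of its
$L^2$ norm over $\mathbb D$ is attained at some $\lambda_\delta\in\partial\mathbb D$.

If $N_\delta$ is unbounded, apply Lemma~\ref{limit} to a subsequence of
$a_\delta(\lambda_\delta)/N_\delta$. We obtain a solution of \eqref{limeq} of norm one and mean zero,
with $\theta=0$ and $\lambda\in\partial\mathbb D$. It satisfies $\Div(C\nabla a_0)=0$, which is
impossible. So $N_\delta$ is bounded, and Lemma~\ref{limit} applies to $a_\delta(\lambda_0)$. Taking
$v=v_0$ in \eqref{limeq} gives $0=\int|v_0|^2$, again a contradiction. Thus \eqref{lin} has an
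eigenvalue in $\mathbb D$ for all small $\delta$. \qed

\subsection{\emph{Proof of Proposition \ref{coil}}}

We identify a vector field $\omega$ on $\T^m$ with the one-form $\sum\omega_i\,dz_i$. Call a pair
$(\Omega,\gamma)$ \emph{admissible} if
\[
\Omega=\Xi(D\times\T^{m-2}),\qquad\gamma=\Xi(\partial D\times\{z_0'\}),
\]
where $D\subset\T^2$ is a smoothly embedded closed disc, $z_0'\in\T^{m-2}$, and $\Xi$ is a
diffeomorphism of $\T^m$. For $m=2$, this is just a disc and its boundary. The function $u_{1_\Omega}$
belongs to $W^{2,q}$ for all $q<\infty$, so it is $C^1$. We may therefore define
\[
J(\Omega,\gamma)=\oint_\gamma R\nabla u_{1_\Omega}.
\]
The proposition follows from the next two lemmas.

\begin{lemma}\label{twist}
If $J(\Omega,\gamma)\neq0$ for an admissible pair, then some $T_C$ has a negative eigenvalue.
\end{lemma}

\begin{proof}
We use the invariance of conductivity equations under changes of variables, which is familiar from
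inverse problems \cite{KV}. We work in the coordinates $(y,z')\in\T^2\times\T^{m-2}$ given by $\Xi$,
and consider functions modulo constants. Choose a smooth positive probability density $\varrho(z')$,
concentrated near $z_0'$, such that the functional
\[
\mathcal I(\omega)=\int\varrho(z')\oint_{\partial D\times\{z'\}}\omega\ dz'
\]
satisfies $J':=\mathcal I(R\nabla u_{1_\Omega})\ne0$. By the trace theorem, $\mathcal I$ is continuous
on $H^1$.

Near $\partial D$, choose coordinates $(r,\vartheta)$, with $\vartheta\in\T$, in which
$D=\{r\le0\}$ and the area element is $dr\,d\vartheta$. Let $b(r)$ be smooth, equal to $1$ for
$r\le-\epsilon$ and to $0$ for $r\ge\epsilon$, with $b'<0$ in between. We extend $b$ by $1$ inside $D$
and by $0$ outside. For $N\in\Z\setminus\{0\}$, the twist
\[
\Theta_N(r,\vartheta,z')=(r,\ \vartheta+Nb(r),\ z')
\]
extends by the identity to a diffeomorphism which preserves $\varrho\,dy\,dz'$. For $K\ge1$, let
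\[
Q_K(\omega)=\int\big(|\omega_y|^2+K|\omega_{z'}|^2\big)\varrho\,dy\,dz',
\]
and let $\U^K\omega$ be the function $k$ which minimizes $Q_K(dk-\omega)$. Define $C$ by
$\int\omega\cdot C\omega\,dz=Q_K(\Theta_N^*\omega)$. It is smooth and positive definite, and
\begin{equation}\label{pull}
(\U_C\omega)\circ\Theta_N=\U^K(\Theta_N^*\omega).
\end{equation}
We take three limits in turn.

\emph{The limit $|N|\to\infty$.} In $L^2$ we have
$N^{-1}\Theta_N^*\omega=(\omega_\vartheta\circ\Theta_N)\,db+O(\|\omega\|_{L^2}/|N|)$. This converges
weakly to $\omega_0\,db$, where $\omega_0(r,z')=\int_\T\omega_\vartheta\,d\vartheta$. To see this,
expand in Fourier series in $\vartheta$ and apply the Riemann--Lebesgue lemma in the variable $b(r)$.
Since $\U^K$ is compact on $L^2$,
\[
N^{-1}\U^K(\Theta_N^*\omega)\longrightarrow\U^K(\omega_0\,db)\quad\text{in }L^2 .
\]
These operators are bounded on $L^2$ uniformly in $N$. The convergence is therefore uniform for
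$\omega$ in the unit ball of $H^1$.

\emph{The limit $K\to\infty$.} Let $\mathcal I_r(\omega)=\int\omega_0(r,z')\varrho(z')\,dz'$. Since
$\partial D$ separates $\T^2$, the form $\mathcal I_r(\omega)\,db$ is the differential of a function
$\Psi\omega$ of $y$. This function is invariant under $\Theta_N$. Test the equation for
$k=\U^K(\omega_0\,db)$ with functions of $y$ alone. This shows that $\int k\varrho\,dz'=\Psi\omega$.
Moreover $Q_K(dk)\le Q_K(\omega_0\,db)$, and the right-hand side does not depend on $K$. The
Poincar\'e inequality in $z'$ gives $\|k-\Psi\omega\|_{L^2}\le c_\epsilon K^{-1/2}\|\omega\|_{L^2}$.

\emph{The limit $\epsilon\to0$.} Orient $\partial D$ by $\vartheta$, so that $\mathcal I_0=\mathcal I$.
For $|r|\le\epsilon$ we have
$|\mathcal I_r(\omega)-\mathcal I(\omega)|\le c\sqrt\epsilon\,\|\omega\|_{H^1}$. Also
$\|b-1_\Omega\|_{L^2}\le c\sqrt\epsilon$. Hence
\[
\|\Psi\omega-\mathcal I(\omega)1_\Omega\|_{L^2}\le c\sqrt\epsilon\,\|\omega\|_{H^1}.
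\]

The map $v\mapsto R\nabla u_v$ is bounded from $L^2_0$ to $H^1$. Choose $\epsilon$ small, then $K$
large, then $|N|$ large, and use \eqref{pull}. We find that $N^{-1}T_C$ is as close as we wish, in
operator norm, to the rank-one operator
\[
v\longmapsto\mathcal I(R\nabla u_v)\,(1_\Omega-|\Omega|).
\]
The latter has the simple eigenvalue $J'\ne0$. So the real operator $N^{-1}T_C$ has a real eigenvalue
of the same sign as $J'$. It remains to take $N$ of the opposite sign.
\end{proof}

\begin{lemma}
If $J(\Omega,\gamma)=0$ for every admissible pair, then $R$ is a constant multiple of the identity.
\end{lemma}

\begin{proof}
Let $\mathcal D_{ij}u=\partial_i(R\nabla u)_j-\partial_j(R\nabla u)_i$. The second-order parts of these
operators all vanish if and only if $R(z)k$ is parallel to $k$ for all $z$ and $k$, that is,
$R=e(z)I$. In that case
\begin{equation}\label{Dij}
\mathcal D_{ij}u=\partial_ie\,\partial_ju-\partial_je\,\partial_iu .
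\end{equation}

\emph{The case $m\ge3$.} Let $\gamma$ be a small circle parallel to a coordinate plane. It belongs to
an admissible pair $(\Omega,\gamma)$. The functional $v\mapsto\oint_\gamma R\nabla u_v$ is continuous
on $L^q$ for $m<q<\infty$, so it equals $\int\Gamma v$ for an integrable function $\Gamma$. Outside
$\gamma$ we have $\Delta_M\Gamma=0$, so $\Gamma$ is smooth there.

If a diffeomorphism $\Xi'$ is the identity near $\gamma$, then $(\Xi'\Omega,\gamma)$ is admissible, and
so $\int_{\Xi'\Omega}\Gamma=0$. The complement of $\gamma$ is connected and meets $\partial\Omega$.
Given $z\notin\gamma$, we can thus choose $\Xi'$ with $z\in\partial(\Xi'\Omega)$. Deforming this
boundary along vector fields supported near $z$, we get $\Gamma(z)=0$. Hence
$\oint_\gamma R\nabla u=0$ for all smooth $u$ and all such circles. So all the $\mathcal D_{ij}$ vanish.
It follows that $R=eI$, and $\nabla e=0$ by \eqref{Dij}.

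\emph{The case $m=2$.} Let $\mathcal D=\mathcal D_{12}$ and $\mathfrak q(v)=\int v\,\mathcal Du_v$. This
quadratic form is continuous on real $L^2(\T^2)$. By Stokes' formula, $\mathfrak q(1_D)=0$ for every
smoothly embedded disc $D$. Every measurable set can be approximated in measure by such discs: take
finitely many disjoint round discs and join them into a tree by thin strips. So $\mathfrak q$ vanishes on
all indicator functions. By polarization it vanishes on simple functions, and hence on $L^2$.

Thus $\int\Delta_Mu\,\mathcal Du=0$ for all smooth $u$, which means that $\Delta_M\mathcal D$ is
antisymmetric. Its fourth-order part must vanish, so $R=eI$. By \eqref{Dij},
$\mathcal D=X\cdot\nabla$ with $X=(-\partial_2e,\partial_1e)$. As $\Div X=0$, the operator $\mathcal D$
is antisymmetric too, and therefore it commutes with $\Delta_M$. Taking principal symbols, we see that
the flow of $X$ preserves the Riemannian metric $M^{-1}$, so $X$ is a Killing field. On a connected
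surface, the zeros of a nontrivial Killing field are isolated and have index $+1$. Our field vanishes at
a maximum of $e$, and $\T^2$ has Euler characteristic zero. By the Poincar\'e--Hopf theorem, $X=0$. So
$e$ is constant.
\end{proof}

\subsection{\emph{Proof of Proposition \ref{nonlin}}}

\emph{Step 1: convergent solutions converge in $H^s$.} If the dynamics converges from $\psi_0$, then
Lemma~\ref{bounds} applies. With $h=\ln(\psi/\psi_\infty)$ and $E=\int h\psi$, Young's inequality gives
\[
E'\le-\frac12\int|\nabla h|^2\psi+c\,\|B_t-\nabla A\|_{L^2}^2\qquad(t\ge1).
\]
By the logarithmic Sobolev inequality for $\psi_\infty$, we get $E\to0$. By interpolation,
$\psi_t\to\psi_\infty$ in $H^s$.

\emph{Step 2: a cone condition.} This is the classical argument of invariant manifold theory
\cite{Henry}. Let $S$ be the time-one map, and $\mathcal X$ the space of functions of $H^s(\T^n)$ with
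zero mean. The operator $T=DS(\psi_\infty)$ is compact on $\mathcal X$ and has an eigenvalue of modulus
larger than one. So there are numbers $1<\theta_1<\theta_2$, an invariant splitting
$\mathcal X=\mathcal X_+\oplus\mathcal X_-$ with $\mathcal X_+\neq\{0\}$, and an equivalent norm
$\|d\|=\max(\|d_+\|,\|d_-\|)$, such that
\[
\|Td_+\|\ge\theta_2\|d_+\|,\qquad\|Td_-\|\le\theta_1\|d_-\| .
\]
Let $\mathcal V$ be a closed ball around $\psi_\infty$ on which
$\|DS-T\|\le(\theta_2-\theta_1)/2$. Suppose that the difference $d$ of two points of $\mathcal V$
satisfies $\|d_-\|\le\|d_+\|$. Then the difference of their images satisfies the same inequality, and
its norm is at least $\frac12(\theta_1+\theta_2)\|d\|$. Consequently, all differences of points of the
closed set
\[
\mathcal W=\{\psi:\ S^j\psi\in\mathcal V\text{ for all }j\ge0\}
\]
lie in the closed cone $\mathcal K=\{\|d_+\|\le\|d_-\|\}$, which is not the whole of $\mathcal X$.

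\emph{Step 3: preimages of $\mathcal W$ are nowhere dense.} By Step 1, the initial conditions from which
the dynamics converges lie in $\bigcup_{N\ge1}S^{-N}(\mathcal W)$. Each of these sets is closed in the
open domain of $S^N$. It suffices to show that it has no interior point. At an interior point $\psi_0$,
the range of $DS^N(\psi_0)$ would be contained in $\mathcal K$. We show that this range is dense.

The operator $DS^N(\psi_0)$ is the propagator of $\partial_td=\Delta d+P(t)d$, where
$P(t)=\Div D\mathcal N(\psi_t)$ is bounded from $H^s$ to $H^{s-1}$, uniformly on $[0,N]$. Its adjoint for
the scalar product of $H^s$ is the propagator of $-\partial_tk=\Delta k+P(t)^*k$, from time $N$ to time
$0$. The solutions of this equation satisfy
\[
\|\partial_tk+\Delta k\|_{H^s}\le c\,\|k\|_{H^{s+1}} .
\]
By the backward uniqueness theorem for parabolic inequalities of this form \cite{BT}, $k(0)=0$ implies
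$k=0$ on $[0,N]$. So the adjoint is injective, and the range is dense. \qed

\subsection{\emph{Proof of Theorem \ref{main}}}

The first item is contained in Proposition~\ref{conv}. Suppose now that \eqref{match} fails. By
Propositions~\ref{traps}, \ref{coil} and \ref{nonlin}, it suffices to find a section for which
\eqref{R} is not a constant multiple of the identity.

By Ehresmann's theorem, $\xi$ is a fibre bundle. Its fibres are connected, so it induces a surjection
$\Z^n\to\Z^m$ of fundamental groups. A right inverse of this surjection defines a linear map
$\sigma_0:\T^m\to\T^n$ such that $\xi\circ\sigma_0$ is smoothly homotopic to the identity. Lifting this
homotopy gives a section $\sigma$.

Suppose that $R=c^{-1}I$ for this section, with $c$ constant. There is a point $x_0$ at which
$G\ne c\,M\circ\xi$. Using a local trivialization and a path in the fibre, we modify $\sigma$ over a small
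ball around $\xi(x_0)$, so that it passes through $x_0$. The new matrix $R$ equals $c^{-1}I$ outside the
ball, and differs from $c^{-1}I$ at $\xi(x_0)$. \qed

\subsection{\emph{Proof of Theorem \ref{thval}}}

Use the coordinates $z$ and $y=x_n-\ell\cdot z$. The gradient becomes
$(\nabla_z-\ell\,\partial_y,\ \partial_y)$. Let $\langle\cdot\rangle$ be the average under the density
proportional to $e^{-\beta V_0(y)}$.

The operator of Lemma~\ref{lemB} commutes with translations in $z$, so it is diagonal in the Fourier
basis. For $a=e^{ik\cdot z}$, with $k\in2\pi\Z^m\setminus\{0\}$, we have $g=\zeta(y)e^{ik\cdot z}$.
Equation \eqref{g} becomes
\begin{equation}\label{zeta}
\big\langle(ik\zeta-\ell\zeta')\cdot\overline{(ik\chi-\ell\chi')}+\zeta'\,\overline{\chi'}\big\rangle
=\lambda\big\langle(1-\zeta)\,\overline\chi\big\rangle\qquad\text{for all }\chi\in H^1(\T).
\end{equation}
Set $\zeta_0=\langle\zeta\rangle$, $\zeta_1=\langle\zeta'\rangle$ and
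$\tau_k=k\cdot M\ell/(k\cdot Mk)$. For $v=e^{-ik\cdot z}$ we have
$M\nabla u_v=-iMk\,v/(k\cdot Mk)$. The diagonal coefficient is therefore
\[
d_k(\lambda)=1-\zeta_0-\frac{iMk\cdot(ik\zeta_0-\ell\zeta_1)}{k\cdot Mk}=1+i\tau_k\zeta_1 .
\]
The eigenvalues with positive real part are the zeros of the functions $d_k$. The change of variable
$k\mapsto M^{1/2}k$ and the density of rational directions give
\[
\sup_k\ (k\cdot\ell)\,\tau_k=\tfrac12\Big(|\ell|^2+\sqrt{(\ell\cdot M\ell)(\ell\cdot M^{-1}\ell)}\Big).
\]
So we are in case 2 if and only if, for some $k$,
\begin{equation}\label{cond}
(k\cdot\ell)\,\tau_k>1+|\ell|^2 .
\end{equation}

\emph{Proof of item 1.} Suppose that $d_k(\lambda)=0$ with $\re\lambda>0$. Then $\tau_k\neq0$ and
$\zeta_1=i/\tau_k$. In particular $\tilde\zeta=\zeta-\zeta_0$ is not zero. Taking $\chi=1$ and
$\chi=\tilde\zeta$ in \eqref{zeta}, we get
\[
(\lambda+|k|^2)\zeta_0=\lambda+\frac{k\cdot\ell}{\tau_k},\qquad
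\big\langle|ik\tilde\zeta-\ell\zeta'|^2+|\zeta'|^2+\lambda|\tilde\zeta|^2\big\rangle
=\frac{k\cdot\ell}{\tau_k}\,\zeta_0 .
\]
By Jensen's inequality, the real part of the last average is larger than $(1+|\ell|^2)/\tau_k^2$. Set
$\theta=\re\big(|k|^2/(\lambda+|k|^2)\big)$, which lies in $(0,1)$. Then
\[
1+|\ell|^2<(k\cdot\ell)\,\tau_k\re\zeta_0
=(1-\theta)\,(k\cdot\ell)\,\tau_k+\theta\,\frac{(k\cdot\ell)^2}{|k|^2}.
\]
Since $(k\cdot\ell)^2\le|k|^2|\ell|^2$, this implies \eqref{cond}.

\emph{Proof of item 2.} Fix $k$ satisfying \eqref{cond}, and let $\lambda>0$ be real. Then $\zeta$ is the
unique minimizer of $\langle Q(\zeta,\zeta')\rangle$, where
\[
Q(s_0,s_1)=\lambda|1-s_0|^2+|iks_0-\ell s_1|^2+|s_1|^2 .
\]
Since $V_0$ is even, uniqueness gives $\zeta(-y)=\overline{\zeta(y)}$. So $\zeta_1$ is purely imaginary and
$d_k(\lambda)$ is real. The strictly convex quadratic function $Q$ attains its minimum over $\mathbb C^2$ at
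\[
s_0^*=\frac{\lambda}{\lambda+|k|^2-(k\cdot\ell)^2/(1+|\ell|^2)},\qquad
s_1^*=\frac{i\,(k\cdot\ell)\,s_0^*}{1+|\ell|^2}.
\]
Let $\chi$ be a smooth function on $\T$ with $\chi(0)=s_0^*$ and $\chi'(0)=s_1^*$. As $\beta\to\infty$, the
law of $y$ concentrates at $0$. By Jensen's inequality,
\[
Q(\zeta_0,\zeta_1)\le\langle Q(\zeta,\zeta')\rangle\le\langle Q(\chi,\chi')\rangle
\longrightarrow\min Q .
\]
Hence $\zeta_1\to s_1^*$, and
\[
d_k(\lambda)\longrightarrow1-\frac{(k\cdot\ell)\,\tau_k}{1+|\ell|^2}\,s_0^* .
\]
By \eqref{cond}, this limit is negative for some large $\lambda=\lambda_1$. So $d_k(\lambda_1)<0$ for all
large $\beta$.

Now fix such a $\beta$ and let $\lambda\to\infty$. Comparing $\zeta$ with the constant $1$ gives
$\lambda\langle|1-\zeta|^2\rangle\le|k|^2$. Therefore
$\zeta_1=\beta\langle V_0'\,(\zeta-1)\rangle\to0$, and $d_k(\lambda)\to1$. So $d_k$ has a zero in
$(\lambda_1,\infty)$. The last assertion follows from Proposition~\ref{nonlin}. \qed

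\begin{thebibliography}{99}

\bibitem{AL} H. Alrachid and T. Leli\`evre, Long-time convergence of an adaptive biasing force method:
Variance reduction by Helmholtz projection, \emph{SMAI J. Comput. Math.} 1 (2015) 55--82;
arXiv:1501.07094.

\bibitem{Aronson} D. G. Aronson, Non-negative solutions of linear parabolic equations, \emph{Ann. Scuola
Norm. Sup. Pisa} 22 (1968) 607--694.

\bibitem{BT} C. Bardos and L. Tartar, Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques
questions voisines, \emph{Arch. Rational Mech. Anal.} 50 (1973) 10--25.

\bibitem{BBM} M. Bena\"{\i}m, C.-E. Br\'ehier and P. Monmarch\'e, Analysis of an Adaptive Biasing Force
method based on self-interacting dynamics, \emph{Electron. J. Probab.} 25 (2020); arXiv:1910.04428.

\bibitem{BCCHL} N. Blassel, L. Carillo, A. Coatantiec, J.-B. Himbert and T. Leli\`evre, Entropy dissipation
and exponential convergence for adaptive biasing dynamics, arXiv:2612.26619 (2026).

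\bibitem{Bobkov} S. G. Bobkov, Isoperimetric and analytic inequalities for log-concave probability
measures, \emph{Ann. Probab.} 27 (1999) 1903--1921.

\bibitem{CS} M. Camar-Eddine and P. Seppecher, Closure of the set of diffusion functionals with respect to
the Mosco-convergence, \emph{Math. Models Methods Appl. Sci.} 12 (2002) 1153--1176.

\bibitem{DP} E. Darve and A. Pohorille, Calculating free energies using average force, \emph{J. Chem.
Phys.} 115 (2001) 9169--9183.

\bibitem{ELM} V. Ehrlacher, T. Leli\`evre and P. Monmarch\'e, Adaptive force biasing algorithms: new
convergence results and tensor approximations of the bias, \emph{Ann. Appl. Probab.} 32 (2022);
arXiv:2007.09941.

\bibitem{Henin} J. H\'enin, Fast and accurate multidimensional free energy integration, \emph{J. Chem.
Theory Comput.} 17 (2021) 6789--6798.

\bibitem{HC} J. H\'enin and C. Chipot, Overcoming free energy barriers using unconstrained molecular
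dynamics simulations, \emph{J. Chem. Phys.} 121 (2004) 2904--2914.

\bibitem{Henry} D. Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in
Mathematics 840, Springer, 1981.

\bibitem{KV} R. V. Kohn and M. Vogelius, Identification of an unknown conductivity by means of measurements
at the boundary, in \emph{Inverse Problems}, SIAM--AMS Proc. 14 (1984) 113--123.

\bibitem{LMM} T. Leli\`evre, L. Maurin and P. Monmarch\'e, The Adaptive Biasing Force algorithm with
non-conservative forces and related topics, \emph{ESAIM Math. Model. Numer. Anal.} 56 (2022);
arXiv:2102.09957.

\bibitem{LRS} T. Leli\`evre, M. Rousset and G. Stoltz, Long-time convergence of an Adaptive Biasing Force
method, \emph{Nonlinearity} 21 (2008) 1155--1181; preprint version with F. Otto, arXiv:0706.1695, whose
numbering we use.

\end{thebibliography}
\end{document}
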